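# Exact minimax error in the identification of exponentially stable continuous-time systems with band-limited white inputs and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time system driven by a band-limited input has a non-causal sampled description. González, Rojas and Hjalmarsson proved that least squares estimates any fixed number of its coefficients consistently and with a Gaussian limit. Here we estimate the whole response from $N$ samples. We assume an exponentially decaying impulse response, a band-limited input built from i.i.d. variables of finite variance, and an independent linear noise process with finite fourth moment and positive spectrum. Given a valid decay rate, least squares over a rational model with $O(\log N)$ prescribed poles is strongly consistent uniformly on the band, is asymptotically Gaussian, and has mean-square error $O(\log N/N)$. For Gaussian noise, its limiting variance and its worst-case error are asymptotically optimal, including the constant. A data-driven version attains the same error constant without knowing the decay rate or the noise spectrum. By contrast, at Nyquist-rate sampling, non-causal FIR least squares with any preassigned orders has mean-square error at least of order $N^{-1/2}$ whenever the response is not real at the Nyquist frequency.

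## I. Introduction

What sampled data reveal about a continuous-time system depends on how the input behaves between samples. For band-limited inputs, González, Rojas and Hjalmarsson [1] showed that the sampled system has a two-sided impulse response. Their main results, Theorems 3.1 and 3.2 of [1], concern a finite impulse response (FIR) model with a fixed window of positive and negative lags. Under sinc-interpolated white excitation, the least-squares estimate of the coefficients in that window is strongly consistent and asymptotically Gaussian.

The problem posed in [1], however, is to estimate the frequency response, which involves all the coefficients. These typically decay only like $1/|k|$, however stable the system is. The omitted coefficients therefore cause a substantial bias, and they also increase the variance of the retained ones.

Related results do not cover this situation. Minimax rates and adaptive estimators for causal discrete-time systems were obtained by Goldenshluger [2], and kernel-based estimators are analyzed in [3]. The finite-time bounds for non-causal FIR models in [4] concern coefficients that decay geometrically in both directions. The finite-sample theory in [5] treats multisines, which excite finitely many frequencies. For analytic functions observed directly in Gaussian white noise, rates are given in [6], and exact constants for functions analytic in a strip are given in [7], [8]. We know of no earlier determination of the optimal error for the experiment of [1].

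Several of our tools are classical. The connection between optimal approximation of analytic functions, Blaschke products and condenser capacity is developed in [9]–[11]. Rate-optimal pole selection for the bias of discrete-time basis-function models is studied in [12]. Our variance formula is a counterpart of the high-order formulas in [13], [14]. The lower bound uses the van Trees method [15], and the data-driven estimator uses Mallows' criterion [16], [17].

Under the assumptions of Section II, our contributions are the following.

- Given a valid decay rate, we construct a least-squares estimator of the entire in-band response. It is uniformly strongly consistent and asymptotically Gaussian, and its mean-square error is at most $(K_\alpha+o(1))\log N/N$ for a specified constant $K_\alpha$.
- For Gaussian noise, white or colored, we prove that no estimator improves on $K_\alpha$ or on the limiting variance in the minimax sense.
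- We attain the same constant $K_\alpha$ when neither the decay rate nor the noise spectrum is known.
- At Nyquist-rate sampling, we show that the limiting covariance in [1] is strictly larger than ours for every nonzero stable, strictly proper rational system. We also show that no preassigned FIR orders give a mean-square error below order $N^{-1/2}$ when the response is not real at the Nyquist frequency.

Section II sets up the problem, and Section III states the main theorems. Section IV compares them with [1], and Section V concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We take the sampling period as the unit of time. For a general period $h$, the quantities $\alpha$ and $\omega_B$ below are replaced by $\alpha h$ and $\omega_Bh$. The measurements are

$$
y_k=\int_0^\infty g(\tau)u(k-\tau)\,d\tau+v_k,\qquad k=1,\dots,N,
$$

where $g$ is real and has Laplace transform $G$. The input is known and has the form

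$$
u(t)=\sum_{m=1}^N e_m\frac{\sin \omega_B(t-m)}{\pi(t-m)},\qquad 0<\omega_B\le\pi .
$$

Its spectrum lies in the band $\mathcal I=[-\omega_B,\omega_B]$. The theorems of [1] concern $\omega_B=\pi$, and smaller values correspond to oversampling. We assume the following throughout.

**(A1)** The $e_m$ are i.i.d., with mean zero and variance $\lambda^2\in(0,\infty)$.

**(A2)** The noise is $v_k=\sum_j\psi_j\varepsilon_{k-j}$ with $\sum_j|\psi_j|<\infty$. The $\varepsilon_j$ are i.i.d. and independent of the input, with mean zero, unit variance and finite fourth moment. The spectrum $\Phi(\omega)=\sum_kr_ke^{-i\omega k}$, where $r_k=\mathbb E\{v_0v_k\}$, is strictly positive.

Exponential stability is measured by

$$
\|G\|_\alpha^2=\int_0^\infty g(t)^2e^{2\alpha t}dt=\frac1{2\pi}\int_{\mathbb R}|G(-\alpha+i\omega)|^2d\omega,\qquad \alpha>0,
$$

and we write $\mathcal G_\alpha(L)=\{G:\|G\|_\alpha\le L\}$. Every stable, strictly proper rational system, with or without a delay, belongs to one of these classes.

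For functions on $[-\pi,\pi]$, put $\langle F,H\rangle=\frac1{2\pi}\int F\overline H\,d\omega$. Let $\|\cdot\|$ be the associated norm and $\|\cdot\|_\infty$ the supremum norm. Let $\mathcal H$ be the real Hilbert space of square-integrable functions that vanish outside $\mathcal I$ and satisfy $F(-\omega)=\overline{F(\omega)}$. We identify a transfer function $G$ with the element $G(i\omega)1_{\mathcal I}(\omega)$ of $\mathcal H$.

A function $F$ has coefficients $f_k=\langle F,e^{-i\omega k}\rangle$ and Toeplitz matrix $\mathbf T(F)=[f_{k-m}]_{k,m=1}^N$. In this notation the data satisfy exactly

$$
\mathbf y=\mathbf T(G)\mathbf e+\mathbf v,\qquad \operatorname{Cov}\mathbf v=\mathbf T(\Phi). \tag{1}
$$

For $\omega_B=\pi$, the coefficients $g_k$ of $G$ form the band-limited equivalent impulse response of [1]. Integrating their definition by parts twice gives the following fact.

**Proposition 2.1.** *If $\omega_B=\pi$ and $\|G\|_\alpha<\infty$, then*

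$$
g_k=\frac{(-1)^k\operatorname{Im}G(i\pi)}{\pi k}+O(k^{-2}),\qquad |k|\to\infty .
$$

Thus the sampled description is in general not even absolutely summable.

**Problem 2.1.** Estimate $G$ on $\mathcal I$ from $(\mathbf e,\mathbf y)$ so as to minimize the worst case over $\mathcal G_\alpha(L)$ of

$$
\mathbb E\|\hat G-G\|^2=\sum_{k\in\mathbb Z}\mathbb E(\hat g_k-g_k)^2 .
$$

*Remark 2.1.* As in [1], the input needs only a finite variance. The theorems of [1] are stated for asymptotically stable systems and do not specify the dependence structure of the noise. Our stability assumption is equivalent to theirs for rational systems, but is stronger in general.

## III. Non-parametric frequency response estimation

### A. Least-squares estimator with equilibrium poles

We fit a continuous-time model whose poles are fixed by a potential-theoretic problem. The Green function of the half-plane $\operatorname{Re}s>-\alpha$, evaluated at $i\omega$ and $i\xi$, is $\gamma_\alpha(\omega-\xi)$, where

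$$
\gamma_\alpha(x)=\tfrac12\log\left(1+4\alpha^2/x^2\right).
$$

A unique probability measure $\mu_\alpha$ on $\mathcal I$ minimizes the energy $\iint\gamma_\alpha(\omega-\xi)\,d\mu(\omega)d\mu(\xi)$. The minimum $V_\alpha$ is positive and finite, and

$$
\int\gamma_\alpha(\omega-\xi)\,d\mu_\alpha(\xi)=V_\alpha\qquad\text{for all }\omega\in\mathcal I. \tag{2}
$$

These facts are in [11, Sec. II.5]. Equality holds everywhere in (2) because every point of a segment is regular. The measure $\mu_\alpha$ is symmetric by uniqueness, and it has no atoms because its energy is finite. Physically, it is the charge distribution on one of two parallel plates of width $2\omega_B$ at distance $2\alpha$.

For even $n$ and $j=1,\dots,n/2$, let $\omega_j$ be the smallest positive number with $\mu_\alpha([0,\omega_j])=(2j-1)/(2n)$. Define

$$
q_n(s)=\prod_{j=1}^{n/2}\left((s+2\alpha)^2+\omega_j^2\right),\qquad
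B_n(s)=\frac{\prod_{j=1}^{n/2}(s^2+\omega_j^2)}{q_n(s)},
$$

and the model space

$$
S_{\alpha,n}=\{p/q_n:\ p\text{ a real polynomial},\ \deg p<n\}.
$$

Let $n_N(\alpha)$ be the smallest even $n$ with $\|B_n\|_\infty^2\le1/(N\log N)$. Lemma A.2 shows that

$$
n_N(\alpha)\sim\frac{\log N}{2V_\alpha}. \tag{3}
$$

The estimator is

$$
\check G_\alpha\in\arg\min_{F\in S_{\alpha,n_N(\alpha)}}\|\mathbf y-\mathbf T(F)\mathbf e\|^2,\qquad
\hat G_\alpha=\frac{\check G_\alpha}{\max\{1,\|\check G_\alpha\|/\log N\}} . \tag{4}
$$

If the minimizer is not unique, we take the one of least norm. The first step is a linear regression on filtered versions of the input. The rescaling only controls rare, poorly exciting input records. The result is a stable, causal continuous-time model.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\alpha,L>0$. As $N\to\infty$, the following statements hold.*

*(a) For every $G\in\mathcal G_\alpha(L)$, $\|\hat G_\alpha-G\|_\infty\to0$ almost surely.*

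*(b) For every $G\in\mathcal G_\alpha(L)$ and $A\in\mathcal H$,*

$$
\sqrt N\langle\hat G_\alpha-G,A\rangle\xrightarrow{\rm dist.}\mathcal N\left(0,\lambda^{-2}\langle\Phi A,A\rangle\right).
$$

*(c) The worst-case error satisfies*

$$
\limsup_{N\to\infty}\frac N{\log N}\sup_{G\in\mathcal G_\alpha(L)}\mathbb E\|\hat G_\alpha-G\|^2\le K_\alpha:=\frac1{2\lambda^2V_\alpha}\int_{\mathcal I}\Phi\,d\mu_\alpha .
$$

*Remark 3.1.* Part (a) gives almost sure convergence of the entire two-sided impulse response in $\ell^2$. For $\omega_B=\pi$, part (b) shows that any fixed window of its coefficients is asymptotically Gaussian with covariance $\lambda^{-2}[r_{j-l}]$. No truncation term appears in this covariance.

### B. Lower bounds

For Gaussian noise, neither (b) nor (c) can be improved.

**Theorem 3.2.** *Assume (A1) and (A2) with Gaussian noise, and let $\alpha,L>0$. Then*

$$
\lim_{N\to\infty}\frac N{\log N}\inf_{\tilde G}\sup_{G\in\mathcal G_\alpha(L)}\mathbb E\|\tilde G-G\|^2=K_\alpha .
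$$

*Moreover, for every $A\in\mathcal H$,*

$$
\liminf_{N\to\infty}N\inf_{\tilde z}\sup_{G\in\mathcal G_\alpha(L)}\mathbb E\left(\tilde z-\langle G,A\rangle\right)^2\ge\lambda^{-2}\langle\Phi A,A\rangle .
$$

*The infima are over all estimators, including those that know $\alpha$, $L$ and $\Phi$.*

*Remark 3.2.* Subtracting $\mathbf T(G_0)\mathbf e$ from $\mathbf y$ shows that the same bounds hold on every $\|\cdot\|_\alpha$-ball, however small, around any $G_0$ with $\|G_0\|_\alpha<\infty$. The estimator (4) attains them without a noise model. For white noise of variance $\sigma^2$, the constant is $\sigma^2/(2\lambda^2V_\alpha)$.

### C. Data-driven least-squares estimator

We now choose the decay rate from the data. Put $\ell=\lceil\log\log N\rceil$ and

$$
\mathcal A=\{\eta=j/k:\ j,k\in\{1,\dots,\ell\},\ n_N(\eta)\le\ell\log N\}.
$$

By (3), each positive rational belongs to $\mathcal A$ for all large $N$. Let $S_+$ be the sum of the spaces $S_{\eta,n_N(\eta)}$, $\eta\in\mathcal A$, and let $\hat{\mathbf v}$ be the residual of the least-squares fit over $S_+$. Estimate the noise spectrum by

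$$
\hat\Phi(\omega)=\sum_{|k|\le\ell}\hat r_ke^{-i\omega k},\qquad
\hat r_k=\frac1N\sum_{m=1}^{N-|k|}\hat v_m\hat v_{m+|k|}.
$$

Let $\boldsymbol\Pi_\eta$ be the orthogonal projector onto $\{\mathbf T(F)\mathbf e:F\in S_{\eta,n_N(\eta)}\}$, and select

$$
\hat\eta\in\arg\min_{\eta\in\mathcal A}\left\{\|\mathbf y-\boldsymbol\Pi_\eta\mathbf y\|^2+2\operatorname{tr}\left(\boldsymbol\Pi_\eta\mathbf T(\hat\Phi)\right)\right\}. \tag{5}
$$

The estimator $\hat G_{\hat\eta}$ uses only the data and $\omega_B$.

**Theorem 3.3.** *Assume (A1) and (A2). For every $\alpha,L>0$,*

$$
\limsup_{N\to\infty}\frac N{\log N}\sup_{G\in\mathcal G_\alpha(L)}\mathbb E\|\hat G_{\hat\eta}-G\|^2\le K_\alpha .
$$

*For Gaussian noise, this single estimator is therefore asymptotically minimax on every class $\mathcal G_\alpha(L)$.*

## IV. Comparison with non-causal FIR least squares

Let $\omega_B=\pi$ and let $\mathcal M$ be a window of $M$ lags. Put $\boldsymbol\rho=(g_j)_{j\in\mathcal M}$, and let $\boldsymbol\Psi$ have entries $u(k-j)$ for $1\le k\le N$ and $j\in\mathcal M$. The estimator of [1] is $(\boldsymbol\Psi^\top\boldsymbol\Psi)^{-1}\boldsymbol\Psi^\top\mathbf y$, and we denote its frequency response by $\hat G_{\rm FIR}$. For a fixed window, its limiting covariance in [1, Theorem 3.2] is

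$$
\mathbf P_{\rm LS}=\lim_{N\to\infty}\frac{\mathbb E\{\boldsymbol\Psi^\top\mathbf w\mathbf w^\top\boldsymbol\Psi\}}{\lambda^4N},\qquad \mathbf w=\mathbf y-\boldsymbol\Psi\boldsymbol\rho .
$$

**Proposition 4.1.** *Assume (A1), (A2), $\omega_B=\pi$ and $\|G\|_\alpha<\infty$.*

*(a) Suppose $\operatorname{Im}G(i\pi)\ne0$. There is $c>0$, depending only on $G$ and $\Phi$, such that*

$$
\mathbb E\{\|\hat G_{\rm FIR}-G\|^2\mid\mathbf e\}\ge c/\|\mathbf e\|
$$

*for every $N$, window and input record for which $\boldsymbol\Psi$ has full column rank. Here $\|\mathbf e\|\sim\lambda\sqrt N$ almost surely.*

*(b) Fix $\mathcal M$ and $\mathbf a\in\mathbb R^M$. Put $A=\sum_{j\in\mathcal M}a_je^{-i\omega j}$ and $H=G-\sum_{j\in\mathcal M}g_je^{-i\omega j}$. Then*

$$
\mathbf a^\top\mathbf P_{\rm LS}\mathbf a=\lambda^{-2}\langle\Phi A,A\rangle+2\|\operatorname{Re}(\overline AH)\|^2 .
$$

*If $G$ is rational and nonzero, the last term is positive for every $\mathbf a\ne\mathbf 0$.*

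For such rational systems, (4) is thus strictly more accurate even on the coefficients that the FIR model retains. The excess variance in (b) does not decrease with the noise level.

As an example, take the second test system of [1],

$$
G(s)=\frac{-\pi/1.1}{(s+0.2)^2+\pi^2/1.1^2},
$$

with unit sampling period. Here $\operatorname{Im}G(i\pi)\approx0.82$, so $g_k\approx0.26(-1)^k/k$ at large lags. FIR least squares has mean-square error at least of order $N^{-1/2}$, even if its orders are chosen with knowledge of $G$. Since $\|G\|_\alpha<\infty$ for $\alpha<0.2$, the estimator $\hat G_{\hat\eta}$ has mean-square error $O(\log N/N)$.

## V. Conclusions

For exponentially stable systems under (A1) and (A2), least squares with equilibrium poles extends consistency and asymptotic normality from a fixed window of coefficients to the whole band-limited response. For Gaussian noise it is efficient and attains the exact asymptotic minimax error $K_\alpha\log N/N$. That error is also attainable without knowing the decay rate or the noise spectrum. These guarantees are asymptotic, and the Gaussian limit is proved for a fixed valid decay rate, not for the selected one.

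## Appendix

Below, $N$ is large and $\epsilon\in(0,1/2)$ is fixed. Constants $C$ do not depend on $N$, $n$ or $G\in\mathcal G_\alpha(L)$. We omit the subscript $\alpha$ from $V$, $\mu$, $\gamma$ and $S_{\alpha,n}$ when it is fixed. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. The extreme values of $\Phi$ are $\Phi_{\min}$ and $\Phi_{\max}$.

Parseval's identity gives

$$
\|\mathbf T(F)\|\le\|F\|_\infty,\qquad \mathbb E\|\mathbf T(F)\mathbf e\|^2\le\lambda^2N\|F\|^2. \tag{6}
$$

Also, for every deterministic matrix $\mathbf Q$,

$$
\operatorname{Var}(\mathbf v^\top\mathbf Q\mathbf v)\le C\|\mathbf Q\|_{\rm F}^2. \tag{7}
$$

Indeed, expanding the square proves (7) for i.i.d. variables with finite fourth moment, and $\mathbf v$ is the image of $(\varepsilon_j)$ under an operator of norm at most $\Phi_{\max}^{1/2}$. By independence, (7) may be applied conditionally on $\mathbf e$.

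### A. Approximation lemmas

The first three lemmas adapt classical arguments from [9]–[11], [18] to our model spaces.

**Lemma A.1.** *Let $F=p/q$ with complex polynomials satisfying $\deg p\le\deg q=n$. Suppose the zeros of $q$ lie in $\operatorname{Re}s\le-\delta<0$. Then, on $\mathcal I$,*

$$
\|F\|_\infty+\|F'\|_\infty\le\kappa\|F\|,\qquad \kappa=Cn^3(1+n/\delta)^{3/2},
$$

*where $C$ depends only on $\omega_B$.*

*Proof.* Each point of $\mathcal I$ lies in a subinterval $J$ of length $\min(\omega_B,\delta/n)$. Since $|q'/q|\le n/\delta$ on the imaginary axis, $|q|$ varies on $J$ by at most a factor $e$. Expansion in Legendre polynomials and Markov's polynomial inequality give

$$
\max_J|p|^2\le\frac{(n+1)^2}{|J|}\int_J|p|^2,\qquad \max_J|p'|\le\frac{2n^2}{|J|}\max_J|p|.
$$

The first bound yields $\|F\|_\infty\le Cn|J|^{-1/2}\|F\|$. The second, with $F'=p'/q-Fq'/q$, yields $\|F'\|_\infty\le Cn^2|J|^{-1}\|F\|_\infty$. ∎

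**Lemma A.2.** *The following statements hold as $n\to\infty$ through even integers.*

1. *$e^{-nV}\le\|B_n\|_\infty\le e^{-nV+o(n)}$. In particular, (3) holds.*
2. *If $\|G\|_\alpha<\infty$, some $G_n\in S_n$ satisfies $\|G-G_n\|_\infty\le\|B_n\|_\infty\|G\|_\alpha/\sqrt{2\alpha}$.*
3. *Every $F\in S_n$ satisfies $\|F\|_\alpha\le Ce^{nV}\|F\|_\infty$.*
4. *The orthogonal projectors $P_n$ of $\mathcal H$ onto $S_n$ converge strongly to the identity.*

*In addition, $K_\eta\to K_\alpha$ as $\eta\uparrow\alpha$.*

*Proof.* Let $\nu_n$ be the uniform distribution on the nodes $\pm\omega_j$. Its distribution function differs from that of $\mu$ by at most $1/(2n)$.

*Part 1.* We have

$$
-n^{-1}\log|B_n(i\omega)|=\int\gamma(\omega-\xi)\,d\nu_n(\xi).
$$

By (2), the $\mu$-average of this function is $V$. This proves the lower bound.

For fixed $\Lambda$, the integral of $\min(\gamma(\omega-\xi),\Lambda)$ against $\nu_n$ converges uniformly in $\omega\in\mathcal I$ to its integral against $\mu$. As $\Lambda\to\infty$, the latter increases to $V$, uniformly by (2) and Dini's theorem. This proves the upper bound.

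*Part 2.* The impulse responses in $S_n$ are spanned by $e^{-2\alpha t}\cos\omega_jt$ and $e^{-2\alpha t}\sin\omega_jt$. Let $G_n$ be the orthogonal projection of $G$ onto $S_n$ in the norm $\|\cdot\|_\alpha$. Orthogonality says precisely that $G-G_n$ vanishes at the points $\pm i\omega_j$.

The function $B_n$ is the Blaschke product of the half-plane $\operatorname{Re}s>-\alpha$ with these zeros. Hence $G-G_n=B_nR$, where $R$ lies in the Hardy space of that half-plane and $\|R\|_\alpha=\|G-G_n\|_\alpha\le\|G\|_\alpha$. The Paley–Wiener theorem and the Cauchy–Schwarz inequality give $|R(i\omega)|\le\|R\|_\alpha/\sqrt{2\alpha}$.

*Part 3.* Put $U(s)=\int\log|s-i\xi|\,d\mu(\xi)$. For $\operatorname{Re}s\ge-\alpha$, the function $\xi\mapsto\log|s+2\alpha-i\xi|$ has Lipschitz constant at most $1/\alpha$. Comparing $\nu_n$ with $\mu$, and rewriting (2), we obtain

$$
\begin{aligned}
\big|\log|q_n(s)|-nU(s+2\alpha)\big|&\le\omega_B/\alpha, &&\operatorname{Re}s\ge-\alpha,\\
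U(i\omega+2\alpha)-U(i\omega)&=V,&&\omega\in\mathcal I .
\end{aligned}\tag{8}
$$

For nonzero $F=p/q_n$, the function $w(s)=\log|(s+2\alpha)p(s)|-nU(s)$ is subharmonic off $i\mathcal I$ and bounded above near infinity. By (8), $U$ is continuous along $i\mathcal I$. Moreover, $U(s)$ is at least its value at the nearest point of $i\mathcal I$. Thus the boundary upper limits of $w$ do not exceed its values on that segment. The maximum principle and (8) give

$$
w(s)\le\max_{i\mathcal I}w\le\log\|F\|_\infty+nV+C .
$$

On the line $\operatorname{Re}s=-\alpha$ we have $U(s)=U(s+2\alpha)$. Therefore $|F(s)|\le Ce^{nV}\|F\|_\infty/|s+2\alpha|$ there. Integrating the square proves the claim.

*Part 4.* Suppose $H\in\mathcal H$ is orthogonal to every $G$ with $\|G\|_\alpha<\infty$. Then the entire function $t\mapsto\int_{\mathcal I}H(\omega)e^{i\omega t}d\omega$ vanishes for $t>0$, so $H=0$. These transfer functions are therefore dense in $\mathcal H$, and Parts 1 and 2 finish the argument.

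*Continuity.* For $\eta<\alpha$ we have $\gamma_\eta\le\gamma_\alpha\le\gamma_\eta+\log(\alpha/\eta)$. Hence

$$
V_\eta\le V_\alpha\le\iint\gamma_\alpha\,d\mu_\eta d\mu_\eta\le V_\eta+\log(\alpha/\eta).
$$

Thus $V_\eta\to V_\alpha$. Lower semicontinuity of the energy and uniqueness of its minimizer give $\mu_\eta\to\mu_\alpha$ weakly. Since $\Phi$ is continuous, $K_\eta\to K_\alpha$. ∎

Given an orthonormal basis $(\phi_j)$ of a finite-dimensional subspace of $\mathcal H$, write $\mathbf M(W)=[\langle W\phi_l,\phi_j\rangle]_{j,l}$. This matrix has norm at most $\|W\|_\infty$, and it is real symmetric when $W$ is real and even.

**Lemma A.3.** *For the spaces $S_n$ and any continuous functions $W_1,\dots,W_r$ on $\mathcal I$,*

$$
\frac1n\operatorname{tr}\left(\mathbf M(W_1)\cdots\mathbf M(W_r)\right)\to\int W_1\cdots W_r\,d\mu .
$$

*Proof.* By uniform approximation it suffices to consider monomials. The complex span of $S_n$ consists of the functions $\chi(\omega)/q_n(i\omega)$ with $\deg\chi<n$. The operators $\mathbf M(\omega^k)$ and $\mathbf M(\omega)^k$ agree when $\deg\chi<n-k$. Their difference therefore has rank at most $k$ and bounded norm. It remains to show that the eigenvalue distribution $\zeta_n$ of $\mathbf M(\omega)$, which is supported in $\mathcal I$, converges to $\mu$.

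The characteristic polynomial $\chi_n$ of $\mathbf M(\omega)$ is the monic orthogonal polynomial of degree $n$ for the weight $|q_n(i\omega)|^{-2}$. It minimizes the weighted norm among monic polynomials of that degree, so $\|\chi_n/q_n\|\le\|B_n\|$. Lemma A.1, Part 1 of Lemma A.2 and (8) now give, uniformly on $\mathcal I$,

$$
\Delta_n(\omega):=\int\log|\omega-\xi|\,d(\mu-\zeta_n)(\xi)=U(i\omega)-\frac1n\log|\chi_n(\omega)|\ge-o(1).
$$

We use the classical integrals

$$
\frac1\pi\int_0^\pi\log|\cos\theta-\cos\vartheta|\cos k\theta\,d\theta=
\begin{cases}-\log2,&k=0,\\-\cos(k\vartheta)/k,&k\ge1.\end{cases}
$$

The case $k=0$ shows that $\Delta_n(\omega_B\cos\theta)$ has integral zero over $(0,\pi)$. Its negative part tends to zero uniformly, so it tends to zero in $L^1(0,\pi)$. The cases $k\ge1$ then show that every Chebyshev moment of $\mu-\zeta_n$ tends to zero. ∎

### B. The regressor matrix

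**Lemma A.4.** *For each $N$, let $S\subset\mathcal H$ be a deterministic space of strictly proper rational functions. Suppose they have a common denominator of degree at most $\log^2N$, with zeros in $\operatorname{Re}s\le-1/\log N$. For an orthonormal basis $\phi_1,\dots,\phi_d$ of $S$, put*

$$
\mathbf X=[\mathbf T(\phi_1)\mathbf e,\dots,\mathbf T(\phi_d)\mathbf e].
$$

1. *For every real, even, continuous $W$ on $[-\pi,\pi]$,*
$$
\left\|(\lambda^2N)^{-1}\mathbb E\{\mathbf X^\top\mathbf T(W)\mathbf X\}-\mathbf M(W)\right\|\to0 .
$$
2. *For large $N$, the event $E=\{\mathbf X^\top\mathbf X\succeq(1-\epsilon)\lambda^2N\,\mathbf I\}$ has probability at least $1-N^{-2}$.*

*Proof.* Both $d$ and the constant $\kappa$ of Lemma A.1 are bounded by powers of $\log N$.

*Part 1.* Let $F\in S$ have norm one. Integration by parts gives $|f_k|\le\kappa/|k|$ for $k\neq0$. Column $m$ of $\mathbf T(F)$, denoted by $\mathbf t_m$, is the sequence $(f_{k-m})_k$ restricted to $1\le k\le N$. The omitted part has squared norm at most $4\kappa^2/\min(m,N+1-m)$. By Parseval's identity,

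$$
\sum_{m=1}^N\left|\mathbf t_m^\top\mathbf T(W)\mathbf t_m-\langle WF,F\rangle\right|
\le\sum_{m=1}^N\frac{4\kappa\|W\|_\infty}{\sqrt{\min(m,N+1-m)}}
\le16\kappa\sqrt N\|W\|_\infty . \tag{9}
$$

The expectation of $\mathbf e^\top\mathbf T(F)^\top\mathbf T(W)\mathbf T(F)\mathbf e$ is $\lambda^2\sum_m\mathbf t_m^\top\mathbf T(W)\mathbf t_m$. Since (9) is uniform in $F$, Part 1 follows.

*Part 2.* We remove the large input values by a projection. Choose $\Lambda$ so that $p_0=\mathbb P(|e_1|\le\Lambda)$ and $\lambda_0^2=\operatorname{Var}(e_1\mid|e_1|\le\Lambda)$ satisfy $p_0\lambda_0^2>(1-\epsilon/2)\lambda^2$. Condition on the set $\mathcal D=\{m\le N:|e_m|\le\Lambda\}$ and on the values $e_m$ outside it.

Under this conditioning, $\mathbf e=\mathbf z+\boldsymbol\xi$, where $\mathbf z$ is the conditional mean. The entries of $\boldsymbol\xi$ are independent, centered and bounded by $2\Lambda$. They have variance $\lambda_0^2$ on $\mathcal D$ and vanish elsewhere.

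Let $\mathbf P$ be the orthogonal projector onto $\{\mathbf T(F)\mathbf z:F\in S\}$. It is fixed under the conditioning and has rank at most $d$. For $F\in S$,

$$
\|\mathbf T(F)\mathbf e\|^2\ge\|(\mathbf I-\mathbf P)\mathbf T(F)\boldsymbol\xi\|^2 . \tag{10}
$$

If $\|F\|=1$, then $\|\mathbf P\mathbf T(F)\|_{\rm F}^2\le d\kappa^2$. By (9) with $W=1$, the conditional mean of the right side of (10) is

$$
\lambda_0^2\sum_{m\in\mathcal D}\|(\mathbf I-\mathbf P)\mathbf t_m\|^2\ge\lambda_0^2\left(|\mathcal D|-16\kappa\sqrt N-d\kappa^2\right).
$$

In the basis $(\phi_j)$, the right side of (10) is a quadratic form in $F$ whose entries are $\boldsymbol\xi^\top\mathbf Q_{jl}\boldsymbol\xi$, with $\|\mathbf Q_{jl}\|\le\kappa^2$. The Hanson–Wright inequality [19] states that, for some $c>0$ depending only on $\Lambda$,

$$
\mathbb P\left(|\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi-\mathbb E\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi|>t\right)\le2\exp\left(-c\min\left\{t^2/\|\mathbf Q\|_{\rm F}^2,\ t/\|\mathbf Q\|\right\}\right).
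$$

Take $t=N^{3/4}$. Outside an event of probability $2d^2\exp(-c\sqrt N/\kappa^4)$, the quadratic form differs from its conditional mean by at most $dN^{3/4}$ in operator norm. Hoeffding's inequality gives $|\mathcal D|\ge p_0N-N^{3/4}$ outside an event of probability $e^{-2\sqrt N}$. Off these two events, (10) is at least $p_0\lambda_0^2N-o(N)$ for all unit $F$. This proves Part 2. ∎

### C. Proofs of the main results

*Proof of Theorem 3.1.* Put $n=n_N(\alpha)$ and apply Lemma A.4 to $S_n$. Take $G_n$ from Lemma A.2 and let $\mathbf b=\mathbf T(G-G_n)\mathbf e$. The choice of $n$ and (6) give

$$
\|G-G_n\|_\infty^2\le\frac C{N\log N},\qquad \|\mathbf b\|^2\le\frac{C\|\mathbf e\|^2}{N\log N}. \tag{11}
$$

In particular, $\|\mathbf b\|\to0$ almost surely, and $\mathbb E\|\mathbf b\|^2\to0$ uniformly in $G$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf X$. By (1), $\mathbf T(\check G_\alpha-G_n)\mathbf e=\boldsymbol\Pi(\mathbf b+\mathbf v)$. Hence, on $E$,

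$$
\|\check G_\alpha-G_n\|\le\frac{\|\boldsymbol\Pi\mathbf v\|+\|\mathbf b\|}{\sqrt{(1-\epsilon)\lambda^2N}} . \tag{12}
$$

*(a)* By (7), $\mathbb E\|\boldsymbol\Pi\mathbf v\|^4\le Cn^2$. Thus $\mathbb P(\|\boldsymbol\Pi\mathbf v\|>N^{1/3})\le Cn^2N^{-4/3}$, which is summable, as is $\mathbb P(E^c)$. The Borel–Cantelli lemma and (12) give $\|\check G_\alpha-G_n\|=O(N^{-1/6})$ almost surely. Lemma A.1 and (11) then give $\|\check G_\alpha-G\|_\infty\to0$. In particular, almost surely $\hat G_\alpha=\check G_\alpha$ for all large $N$.

*(b)* Let $\mathbf c$ be the coordinate vector of $P_nA$, and put $\boldsymbol\Gamma=\mathbf X^\top\mathbf X/(\lambda^2N)$. The normal equations, (11) and Part (a) give, on $E$,

$$
\sqrt N\langle\hat G_\alpha-G,A\rangle=\frac{\mathbf c^\top\boldsymbol\Gamma^{-1}\mathbf X^\top\mathbf v}{\lambda^2\sqrt N}+o_p(1).
$$

Replacing $\boldsymbol\Gamma^{-1}$ by $\mathbf I$ produces an error whose conditional second moment given $\mathbf e$ is at most

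$$
\Phi_{\max}\lambda^{-2}\,\mathbf c^\top(\boldsymbol\Gamma^{-1}-2\mathbf I+\boldsymbol\Gamma)\mathbf c .
$$

We have $\boldsymbol\Gamma^{-1}\preceq(1-\epsilon)^{-1}\mathbf I$ on $E$, and $\mathbb E\boldsymbol\Gamma\preceq\mathbf I$ by (6). The expectation of this bound over $E$ is therefore at most $\Phi_{\max}\lambda^{-2}\|A\|^2\epsilon/(1-\epsilon)+o(1)$. As $\epsilon$ is arbitrary, the error is $o_p(1)$.

The remaining term is $\lambda^{-2}\Xi_N(P_nA)$, where $\Xi_N(F)=N^{-1/2}\mathbf v^\top\mathbf T(F)\mathbf e$. For every square-integrable $F$ with real coefficients,

$$
\mathbb E\,\Xi_N(F)^2\le\Phi_{\max}\lambda^2\|F\|^2 .
$$

Since $P_nA\to A$, we may replace $P_nA$ by $A$. By the same bound and approximation, it suffices to prove that $\Xi_N(F)$ converges in distribution to $\mathcal N(0,\lambda^2\langle\Phi F,F\rangle)$ for trigonometric polynomials $F$. For these,

$$
\Xi_N(F)=N^{-1/2}\sum_{m=1}^Ne_m\sum_jf_jv_{m+j}+o_p(1).
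$$

The summands are stationary and ergodic, with variance $\lambda^2\langle\Phi F,F\rangle$. They are martingale differences for the filtration generated by the entire noise sequence and the inputs up to time $m$. The central limit theorem for square-integrable stationary ergodic martingale differences [20] proves the claim.

*(c)* Put $\tau_\alpha=\operatorname{tr}(\boldsymbol\Pi\mathbf T(\Phi))=\mathbb E\{\|\boldsymbol\Pi\mathbf v\|^2\mid\mathbf e\}$. On $E$,

$$
\tau_\alpha\le\frac{\operatorname{tr}(\mathbf X^\top\mathbf T(\Phi)\mathbf X)}{(1-\epsilon)\lambda^2N}.
$$

Lemmas A.3 and A.4, together with (3), yield

$$
\mathbb E\{\tau_\alpha1_E\}\le\frac{n\left(\int\Phi\,d\mu+o(1)\right)}{1-\epsilon}=\frac{\lambda^2K_\alpha+o(1)}{1-\epsilon}\log N . \tag{13}
$$

The rescaling in (4) is the projection onto the ball of radius $\log N$ in $\mathcal H$. For large $N$ this ball contains $\mathcal G_\alpha(L)$. The projection then does not increase the error, and the error is always at most $2\log N$. Equations (11)–(13) and Minkowski's inequality give, uniformly in $G$,

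$$
\mathbb E\|\hat G_\alpha-G\|^2\le\frac{K_\alpha+o(1)}{(1-\epsilon)^2}\frac{\log N}N+\frac{4\log^2N}{N^2}.
$$

Let $\epsilon\downarrow0$. ∎

*Proof of Theorem 3.2.* The upper bound is Theorem 3.1(c). For the lower bounds, take

$$
n=2\left\lfloor\frac{(1-\epsilon)\log N}{4V}\right\rfloor,\qquad \delta=N^{-1/2+\epsilon/4}.
$$

Let $(\phi_j)$ be an orthonormal basis of $S_n$, and put $G_{\boldsymbol\theta}=\sum_j\theta_j\phi_j$ for $\boldsymbol\theta\in[-\delta,\delta]^n$. Lemma A.1 and Part 3 of Lemma A.2 give

$$
\|G_{\boldsymbol\theta}\|_\alpha\le Ce^{nV}\kappa\sqrt n\,\delta\le C\kappa\sqrt n\,N^{-\epsilon/4}\to0 .
$$

All these systems therefore belong to $\mathcal G_\alpha(L)$ for large $N$.

Give the $\theta_j$ independent priors with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$. Each has Fisher information $\pi^2/\delta^2=o(N)$. The Fisher information matrix of the data $(\mathbf e,\mathbf y)$ is $\mathbf J=\mathbb E\{\mathbf X^\top\mathbf T(\Phi)^{-1}\mathbf X\}$. The van Trees inequality [15] states that any estimator of $\mathbf c^\top\boldsymbol\theta$ has Bayes mean-square error at least

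$$
\mathbf c^\top(\mathbf J+\pi^2\delta^{-2}\mathbf I)^{-1}\mathbf c. \tag{14}
$$

We next note that $\mathbf T(\Phi)^{-1}\preceq\mathbf T(1/\Phi)$. To see this, write

$$
\mathbf x^\top\mathbf T(\Phi)^{-1}\mathbf x=\max_{\mathbf z}\left\{2\mathbf z^\top\mathbf x-\mathbf z^\top\mathbf T(\Phi)\mathbf z\right\},
$$

and apply $2\operatorname{Re}(\overline ZX)-\Phi|Z|^2\le|X|^2/\Phi$ to the Fourier transforms of $\mathbf z$ and $\mathbf x$.

Put $\mathbf Q=\mathbf M(1/\Phi)$ and $\mathbf D=\mathbf M(\Phi)$. Since $\mathbf Q\succeq\Phi_{\max}^{-1}\mathbf I$, Lemma A.4 gives $\mathbf J+\pi^2\delta^{-2}\mathbf I\preceq(1+o(1))\lambda^2N\mathbf Q$. Expanding $(\mathbf Q^{-1}-\mathbf D)\mathbf Q(\mathbf Q^{-1}-\mathbf D)\succeq0$, we obtain

$$
(\mathbf J+\pi^2\delta^{-2}\mathbf I)^{-1}\succeq\frac{1-o(1)}{\lambda^2N}\left(2\mathbf D-\mathbf D\mathbf Q\mathbf D\right). \tag{15}
$$

Any estimator $\tilde G$ gives estimators $\operatorname{Re}\langle\tilde G,\phi_j\rangle$ of the $\theta_j$, whose squared errors sum to at most $\|\tilde G-G_{\boldsymbol\theta}\|^2$. By Lemma A.3, $n^{-1}\operatorname{tr}(2\mathbf D-\mathbf D\mathbf Q\mathbf D)\to\int\Phi\,d\mu$. Summing (14) over the coordinate vectors shows that the worst-case error is at least

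$$
\left((1-\epsilon)K_\alpha-o(1)\right)\frac{\log N}N .
$$

Letting $\epsilon\downarrow0$ proves the first assertion.

For the second, let $\mathbf c$ be the coordinate vector of $P_nA$, so that $\langle G_{\boldsymbol\theta},A\rangle=\mathbf c^\top\boldsymbol\theta$. The vector $\mathbf D\mathbf c$ represents $P_n(\Phi P_nA)$, which converges to $\Phi A$. Hence $\mathbf c^\top\mathbf D\mathbf c$ and $\mathbf c^\top\mathbf D\mathbf Q\mathbf D\mathbf c$ both converge to $\langle\Phi A,A\rangle$. Apply (14) and (15). ∎

*Proof of Theorem 3.3.* Fix a positive rational $\eta_0<\alpha$. Then $\mathcal G_\alpha(L)\subset\mathcal G_{\eta_0}(L)$, and $\eta_0\in\mathcal A$ for large $N$. Define $G_n$ and $\mathbf b$ as in (11), with $\eta_0$ in place of $\alpha$, and put $\mathbf x=\mathbf T(G)\mathbf e$. All bounds below are uniform over $\mathcal G_\alpha(L)$.

The space $S_+$ has a common denominator of degree at most $\ell^3\log N$, with zeros in $\operatorname{Re}s\le-2/\ell$. Thus Lemma A.4 applies to it. Let $E_+$ be the corresponding event and $\boldsymbol\Pi_+$ the corresponding projector.

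We first bound the error in the noise spectrum. We have $\hat{\mathbf v}-\mathbf v=(\mathbf I-\boldsymbol\Pi_+)\mathbf b-\boldsymbol\Pi_+\mathbf v$, so $\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le C\log^2N$. The sample autocovariances of $\mathbf v$ at lags $|k|\le\ell$ have bias $O(\ell/N)$ and, by (7), variance $O(1/N)$. Put $\Phi_\ell=\sum_{|k|\le\ell}r_ke^{-i\omega k}$. The Cauchy–Schwarz inequality and the summability of $(r_k)$ give

$$
\mathbb E\|\hat\Phi-\Phi_\ell\|_\infty\le\frac{C\ell\log N}{\sqrt N},\qquad \|\Phi_\ell-\Phi\|_\infty\to0 . \tag{16}
$$

We next analyze the criterion. For $\eta\in\mathcal A$, put

$$
\mathbf b_\eta=(\mathbf I-\boldsymbol\Pi_\eta)\mathbf x,\qquad \tau_\eta=\operatorname{tr}(\boldsymbol\Pi_\eta\mathbf T(\Phi)),\qquad R_\eta=\|\mathbf b_\eta\|^2+\tau_\eta .
$$

The criterion in (5) equals $\|\mathbf v\|^2+R_\eta+Y_\eta$, where

$$
Y_\eta=2\mathbf b_\eta^\top\mathbf v-\left(\|\boldsymbol\Pi_\eta\mathbf v\|^2-\tau_\eta\right)+2\operatorname{tr}\left(\boldsymbol\Pi_\eta\mathbf T(\hat\Phi-\Phi)\right).
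$$

With the convention $0/0=0$, define

$$
Z=\sum_{\eta\in\mathcal A}\left\{\frac{(\mathbf b_\eta^\top\mathbf v)^2}{\epsilon\|\mathbf b_\eta\|^2}+\left|\|\boldsymbol\Pi_\eta\mathbf v\|^2-\tau_\eta\right|+2n_N(\eta)\|\hat\Phi-\Phi_\ell\|_\infty\right\}.
$$

There are at most $\ell^2$ terms. Conditioning on $\mathbf e$ and using (7) and (16), we find

$$
\mathbb EZ\le C\ell^2\left(\epsilon^{-1}+\sqrt{\ell\log N}\right)=o(\log N).
$$

Since $\tau_\eta\ge\Phi_{\min}\operatorname{rank}\boldsymbol\Pi_\eta$, (16) gives $2|\operatorname{tr}(\boldsymbol\Pi_\eta\mathbf T(\Phi_\ell-\Phi))|\le\epsilon\tau_\eta$ for all $\eta$ once $N$ is large. Together with the arithmetic–geometric mean inequality, this yields $|Y_\eta|\le\epsilon R_\eta+Z$. Comparing the criterion at $\hat\eta$ and $\eta_0$ gives

$$
(1-\epsilon)R_{\hat\eta}\le(1+\epsilon)R_{\eta_0}+2Z .
$$

As $\|\mathbf b_{\eta_0}\|\le\|\mathbf b\|$, it follows that

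$$
\|\boldsymbol\Pi_{\hat\eta}\mathbf y-\mathbf x\|^2\le R_{\hat\eta}+Z\le\frac{1+\epsilon}{1-\epsilon}\left(\|\mathbf b\|^2+\tau_{\eta_0}\right)+5Z .
$$

Finally, $\check G_{\hat\eta}-G_n$ belongs to $S_+$. Hence, on $E_+$,

$$
\|\check G_{\hat\eta}-G_n\|\le\frac{\|\boldsymbol\Pi_{\hat\eta}\mathbf y-\mathbf x\|+\|\mathbf b\|}{\sqrt{(1-\epsilon)\lambda^2N}} .
$$

The event $E_+$ implies the event $E$ for the model with parameter $\eta_0$, so (13) applies to $\tau_{\eta_0}$. Treating $E_+^c$ as in Theorem 3.1(c), we bound the required upper limit by $(1+\epsilon)(1-\epsilon)^{-3}K_{\eta_0}$. Let $\epsilon\downarrow0$, and then let $\eta_0\uparrow\alpha$ using Lemma A.2. ∎

*Proof of Proposition 4.1.* *(a)* By Proposition 2.1, there are $k_0$ and $c_0>0$ with $|g_k|\ge c_0/k$ for $k>k_0$. The window omits at least $M$ of the lags $k_0+1,\dots,k_0+2M$. These contribute at least $c_1/M$ to the squared error, with $c_1>0$ independent of the window.

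Each column of $\boldsymbol\Psi$ has norm at most $\|\mathbf e\|$. The conditional variances of the retained coefficients therefore sum to at least

$$
\Phi_{\min}\operatorname{tr}\left((\boldsymbol\Psi^\top\boldsymbol\Psi)^{-1}\right)\ge\frac{\Phi_{\min}M^2}{\operatorname{tr}(\boldsymbol\Psi^\top\boldsymbol\Psi)}\ge\frac{\Phi_{\min}M}{\|\mathbf e\|^2}.
$$

The two contributions sum to at least $2\sqrt{c_1\Phi_{\min}}/\|\mathbf e\|$.

*(b)* We have $\boldsymbol\Psi\mathbf a=\mathbf T(A)\mathbf e$ and $\mathbf w=\mathbf T(H)\mathbf e+\mathbf v$. Thus

$$
\mathbf a^\top\boldsymbol\Psi^\top\mathbf w=\mathbf e^\top\mathbf C\mathbf e+\mathbf v^\top\mathbf T(A)\mathbf e,\qquad \mathbf C=\mathbf T(A)^\top\mathbf T(H).
$$

The two terms are uncorrelated, and the second has variance $\lambda^2N\langle\Phi A,A\rangle+O(1)$. The diagonal of $\mathbf C$ vanishes because the coefficients of $A$ and $H$ have disjoint supports. Hence

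$$
\mathbb E(\mathbf e^\top\mathbf C\mathbf e)^2=\tfrac12\lambda^4\|\mathbf C+\mathbf C^\top\|_{\rm F}^2 .
$$

The matrix $\mathbf C-\mathbf T(\overline AH)$ has a bounded number of nonzero rows, each of bounded norm. Since $N^{-1}\|\mathbf T(F)\|_{\rm F}^2\to\|F\|^2$ for every square-integrable $F$, the formula follows.

Now let $G\neq0$ be rational, let $\mathbf a\ne\mathbf 0$, and suppose that $\operatorname{Re}(\overline AH)=0$ on the band. By analyticity, $\operatorname{Re}(\overline{A(\omega)}G(i\omega))$ then equals a trigonometric polynomial on the whole real line. It tends to zero at infinity, so it vanishes identically. Therefore $G(i\omega)/G(-i\omega)=-A(\omega)/\overline{A(\omega)}$ is both rational and periodic, and hence constant. The poles of $G$ are then symmetric about the origin, which is impossible for a nonzero stable, strictly proper system. ∎
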